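# Sparsity of Causal Structure Inferred from Corrupt Data-Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal structure of a dynamic network can be inferred from the conditional directed information between its data-streams. Corrupt streams produce spurious links, and the perturbed graph lists where these can occur. When every stream of a connected network is corrupt, that graph is complete. We ask whether a sparse network can then look dense, with many spurious links of appreciable strength. We show that packet drops and measurement noise cannot make it so. For bounded degree, memory and alphabet, the number of links that leave a node with rate at least $\delta$ is bounded independently of the network size, the horizon and the nonlinear dynamics. If drops are flagged or the dynamics are uniformly positive, the bound is $O(\delta^{-2}\log(1/\delta))$. For flagged drops this order is exact, and the largest total spurious rate on $N$ nodes is $N^{3/2}$ up to logarithmic factors. Incoming links obey no size-independent bound.

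## I. Introduction

Neural circuits, gene networks and power grids have many components, each of which often interacts with only a few others. When experiments are not possible, the interactions have to be inferred from recorded time-series. A common procedure computes the conditional directed information for every ordered pair and keeps the links above a threshold. Nodes with many outgoing links are then read as drivers of the system.

In a large recording, every sensor adds some noise or loses some packets. Any two nodes of a connected network may then be joined by a spurious link. Whether the thresholded graph stays sparse, and whether an apparent driver can be an artifact of the sensors, depends on how many spurious links can be strong at once.

### A. Related Work

Quinn, Kiyavash and Coleman [1] showed that directed information recovers a strictly causal network from ideal streams with positive distributions. Subramanian, Lamperski and Salapaka [2] located the spurious links caused by corruption in nonlinear networks. Linear and radial networks are treated in [3], [4]. These results describe which links are nonzero, without bounding their strengths. Nalatore, Ding and Rangarajan [5] computed the effect of measurement noise on Granger causality for a bivariate autoregression.

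Size-independent information bounds are usually derived from contraction or percolation [6], which requires weak interactions. Conditioning on noisy observations can itself create long-range dependence, as Rebeschini and van Handel showed [7]. Montanari [8, Lemma 3.1] bounds the total pairwise conditional information without a weak-interaction assumption. That bound is the closest in spirit to ours. It concerns single variables and averages over the rate at which variables are revealed. Here the corruption level is fixed, and the source of a link is an entire history of unbounded entropy.

Our upper bound adapts the argument behind the Margulis–Russo formula and the level-one inequality [9], and uses a form of the conservation law for directed information [10]. Our lower bound draws on ramp secret sharing [11] and leakage-resilient circuits. From the latter we borrow additive masking [12], refreshing along an expander [13], the analysis of leakage by graph connectivity [14], and the reduction of internal leakage to leakage at the terminals [15]. We prove the version we need.

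### B. Our Contribution

We prove that packet drops and measurement noise cannot give a node an unbounded number of strong outgoing links. No stationarity, mixing, faithfulness or small-noise assumption is used, and every node may be corrupt.

For flagged drops we determine the worst case up to constants: the $k$-th strongest link leaving a node has rate of order $\sqrt{\log k/k}$. The same construction gives total spurious rate $N^{3/2}/\operatorname{polylog}N$. It also contains a node with $N/\operatorname{polylog}N$ spurious parents of constant strength.

### C. Paper Organization

Section II gives the generative model and Section III the corruption models. Section IV proves the upper bound and states the matching lower bound. Section V concludes. The lower bound is proved in the appendices.

## II. Preliminaries

### A. Notations

We write $y^{(t)}$ for $y[0],\dots,y[t]$, which is empty if $t<0$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D_{\rm KL}$. Logarithms are natural. The positive constants $c,C$ may change from line to line.

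### B. Generative Model

Let $G=(V,A)$ be a directed graph on $N$ nodes, with cycles allowed, and let $\mathcal P(v)$ be the set of parents of $v$. For $t\ge0$,

$$
y_v[t]=f_{v,t}\Big(\big(y_u[s]:u\in\mathcal P(v)\cup\{v\},\ t-m\le s<t\big),\ e_v[t]\Big).\tag{1}
$$

The noises $e_v[t]$ are independent across nodes and times. Samples at negative times are fixed constants. The functions $f_{v,t}$ are arbitrary. We call $m$ the *memory*, and write $Y$ for the collection of all ideal streams.

## III. Uncertainty Description

### A. General Perturbation Model

Let $Z\subseteq V$ be the set of corrupt nodes. The measured stream is $w_v=y_v$ for $v\notin Z$. For $v\in Z$,

$$
w_v[t]=g_{v,t}\big(y_v[t],\,w_v^{(t-1)},\,\zeta_v[t]\big).\tag{2}
$$

The $\zeta_v[t]$ are independent of each other and of the noises in (1). This is the corruption model of [2], restricted so that earlier ideal samples enter only through earlier measurements. Example 2 shows why a restriction is needed.

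For each $v\in Z$, each $t$ and each history $w_v^{(t-1)}$, equation (2) defines a stochastic matrix $K$ from $y_v[t]$ to $w_v[t]$.

**Assumption 1.** Every node has at most $\Delta$ parents and at most $\Delta$ children. All ideal and measured alphabets have at most $q$ letters. There are $\epsilon,\lambda\in(0,1]$ such that every matrix $K$ satisfies the following.

- **C1)** Some output letter has probability at least $\epsilon$ under every input. We fix such a letter and call it the *blank*.
- **C2)** $\|xK\|_1\ge\lambda\|x\|_1$ for every real row vector $x$.

Condition C2 says that the sensor is not blind: different input laws give different output laws.

### B. Examples of Perturbation

*Packet drops.* As in [2], let $w_v[t]=y_v[t]$ with probability $p\in(0,1)$, and $w_v[t]=w_v[t-1]$ otherwise. The blank is $w_v[t-1]$, and $\epsilon=1-p$. The vectors $x$ and $xK$ have the same coordinate sum, so $p\|x\|_1\le(2-p)\|xK\|_1$. Thus C2 holds with $\lambda=p/(2-p)$.

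*Flagged packet drops.* If the receiver knows that a packet is missing, it records a special symbol instead. Then $\epsilon=1-p$ and $\lambda=p$.

*Measurement noise.* Any memoryless channel with positive entries and linearly independent rows qualifies. For bits flipped with probability $\epsilon<1/2$, one has $\lambda=1-2\epsilon$.

## IV. Structure Identification

### A. Strength of Inferred Links

Let $\mathcal W$ be the collection of measured streams, and let $\mathcal W_{\bar i}$ omit $w_i$.

**Definition 1 (Link rate).** For $i\neq j$, the conditional directed information of [2], normalized by the horizon $T$, is

$$
\rho_T(i,j)=\frac1T\sum_{t=1}^T I\big(w_j[t];\,w_i^{(t-1)}\,\big|\,\mathcal W_{\bar i}^{(t-1)}\big).
$$

We write $\rho(i,j)$ for its limit when that exists. A link $i\to j\notin A$ with positive rate is *spurious*.

By [2, Corollary 1], links of positive rate lie in the perturbed graph. If $Z=V$, the perturbed graph contains $i\to j$ whenever any trail joins $i$ and $j$.

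### B. Main Result: Few Strong Links Leave Any Node

We first compare the information that $w_i$ gives about a future sample with the information it shares with a few samples that have just been measured.

Fix $i$ and $t\ge1$, and put

$$
U=w_i^{(t-1)},\qquad F=\mathcal W_{\bar i}^{(t-1)},\qquad b=m(\Delta+1).
$$

Let $j\ne i$ be a node that is not a child of $i$. Then $\mathcal N_j=\mathcal P(j)\cup\{j\}$ does not contain $i$. Define the *block*

$$
B_j=\{(v,s):v\in\mathcal N_j\cap Z,\ \max(0,t-m)\le s<t\},
$$

which has at most $b$ elements. Let $Y_j$ and $W_j$ be the ideal and measured samples indexed by $B_j$. Let $F_j$ be $F$ with $W_j$ deleted, and set

$$
\chi_j(t)=I(W_j;U\mid F_j).
$$

Corruption does not feed back into (1), and the block extends to the last observed time. Hence

$$
(\zeta_v[s])_{(v,s)\in B_j}\ \text{ is independent of }\ (Y,U,F_j).\tag{3}
$$

The same holds for a union of blocks.

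Either of the following conditions gives a sharper estimate.

- **B1)** Every corrupt node has flagged drops, with reception probability in $[\lambda,1-\epsilon]$.
- **B2)** Every transition probability in (1) is at least some $\gamma>0$.

Constants in this subsection depend only on $\Delta,m,q,\epsilon,\lambda$, and also on $\gamma$ when B2 is used.

**Lemma 1.** *Under Assumption 1, $I(w_j[t];U\mid F)\le C\chi_j(t)^{2/5}$. If B1 or B2 also holds, then $I(w_j[t];U\mid F)\le C\chi_j(t)$.*

*Proof.* The sample $w_j[t]$ is a function of $Y_j$, $F$ and fresh noise. Together with (3), this gives

$$
I(w_j[t];U\mid F)\le I(Y_j;U\mid F)\le I(Y_j,W_j;U\mid F_j)=I(Y_j;U\mid F_j).\tag{4}
$$

Under B1, the drop pattern on $B_j$ is visible and is independent of $(Y_j,U,F_j)$. The whole block is received with probability at least $\lambda^b$. So $\chi_j(t)\ge\lambda^b I(Y_j;U\mid F_j)$, which settles this case.

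In general, let $\mu$ be the law of $Y_j$ given $(U,F_j)$, and let $\nu$ be its law given $F_j$. By (3), the corresponding laws of $W_j$ are $\mu K_B$ and $\nu K_B$, for a matrix $K_B$ that depends only on $F_j$.

The matrix $K_B$ replaces ideal samples by measured samples one at a time, in time order. At each replacement, fix all other coordinates and apply C2. This shows that $\|xK_B\|_1\ge\lambda^b\|x\|_1$. Pinsker's inequality then gives

$$
\chi_j(t)=\mathbb E\,D_{\rm KL}(\mu K_B\|\nu K_B)\ge\tfrac12\lambda^{2b}\,\mathbb E\|\mu-\nu\|_1^2.\tag{5}
$$

The function $x\log x$ is Hölder continuous of order $4/5$ on $[0,1]$. Therefore

$$
I(Y_j;U\mid F_j)=\mathbb E[H(\nu)-H(\mu)]\le C\big(\mathbb E\|\mu-\nu\|_1^2\big)^{2/5}.
$$

With (4) and (5), this proves the first claim.

Under B2, the law of $Y^{(t-1)}$ is a product of factors in $[\gamma,1]$. At most $b(b+1)$ of them involve $Y_j$. Given all other samples in $Y^{(t-1)}$, each value of $Y_j$ thus has probability at least $\gamma'=\gamma^{b(b+1)}q^{-b}$. Since $F_j$ is a function of those other samples and independent noise, $\nu\ge\gamma'$. Hence

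$$
D_{\rm KL}(\mu\|\nu)\le\sum_a\frac{(\mu(a)-\nu(a))^2}{\nu(a)}\le\frac{\|\mu-\nu\|_1^2}{\gamma'}.
$$

Take expectations and apply (4) and (5). ∎

The next lemma shows that many disjoint blocks cannot all be important at once.

**Lemma 2.** *Let $k\ge2$. Let $J$ be a set of at most $k$ nodes whose sets $\mathcal N_j$ are pairwise disjoint and do not contain $i$. Put $W_J=(W_j)_{j\in J}$, and let $F_0$ be $F$ with $W_J$ deleted. Then*

$$
\sum_{j\in J}\chi_j(t)\le C\sqrt{k\log k}\,\big(1+I(W_J;U\mid F_0)\big).
$$

*Proof.* Let $\mathcal H=(Y,U,F_0)$. By (3), the $W_j$ are conditionally independent given $\mathcal H$. Let $o_j$ be the word obtained by choosing the blank at each successive position of $B_j$. It is a function of $F_0$. Define

$$
L_j=\frac{\mathbf 1\{W_j=o_j\}}{P(W_j=o_j\mid\mathcal H)}.
$$

By C1, $0\le L_j\le\epsilon^{-b}$. Also $\mathbb E[L_j\mid\mathcal H]=1$. Consider the information density

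$$
\imath=\log\frac{P(U\mid F)}{P(U\mid F_0)}=\log\frac{P(W_J\mid U,F_0)}{P(W_J\mid F_0)}.
$$

Inside an expectation, multiplication by $L_j$ replaces $W_j$ by $o_j$. The term $\log P(U\mid F_0)$ is $\mathcal H$-measurable. Thus

$$
\begin{aligned}
\mathbb E[(1-L_j)\,\imath]&=-H(U\mid F)-\mathbb E\log P(U\mid F_j,W_j=o_j)\\
&\ge-H(U\mid F)+H(U\mid F_j)=\chi_j(t).
\end{aligned}
$$

The inequality holds because $P(\cdot\mid F_j,W_j=o_j)$ is a law that depends only on $F_j$, and cross-entropy is at least entropy. All terms are finite by C1. With $S=\sum_{j\in J}(1-L_j)$, we obtain $\sum_j\chi_j(t)\le\mathbb E[S\imath]$.

We have $\mathbb E e^{-\imath}\le1$ and $\mathbb E e^{\imath}\le\mathbb E[1/P(W_J\mid F_0)]\le q^{kb}$. So for $x\ge0$,

$$
P(\imath<-x)\le e^{-x},\qquad P(\imath>kb\log q+x)\le e^{-x}.
$$

It follows that $\mathbb E|\imath|\le I(W_J;U\mid F_0)+2$ and $(\mathbb E\imath^2)^{1/2}\le kb\log q+2$.

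Put $\sigma=\epsilon^{-b}\sqrt{2k\log k}$. Hoeffding's inequality, applied given $\mathcal H$, yields $P(|S|>\sigma)\le2k^{-4}$. Since $|S|\le k\epsilon^{-b}$, Cauchy–Schwarz gives

$$
\mathbb E[S\imath]\le\sigma\,\mathbb E|\imath|+k\epsilon^{-b}\sqrt{2k^{-4}}\,(kb\log q+2).
$$

The last term is bounded by a constant. ∎

The quantity $I(W_J;U\mid F_0)$ can be large at a single time, because the network may store information about $w_i$ and release it all at once. Its time average is bounded.

**Lemma 3.** *With $U,W_J,F_0$ formed at each time $t$,*

$$
\sum_{t=1}^T I(W_J;U\mid F_0)\le Tm\log q.
$$

*Proof.* Put $\Phi_s=H(w_i^{(s)}\mid\mathcal W_{\bar i}^{(s)})\ge0$, so that $\Phi_s=0$ for $s<0$. Since $F_0$ contains $\mathcal W_{\bar i}^{(t-m-1)}$,

$$
I(W_J;U\mid F_0)=H(U\mid F_0)-H(U\mid F)\le m\log q+\Phi_{t-m-1}-\Phi_{t-1}.
$$

Summed over $t$, the $\Phi$ terms have a nonpositive total. ∎

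**Theorem 1.** *Consider a network (1), (2) satisfying Assumption 1. For every horizon $T$, every node $i$, and every set $J$ of $k\ge2$ other nodes,*

$$
\frac1k\sum_{j\in J}\rho_T(i,j)\le C\Big(\frac{\log k}{k}\Big)^{1/5}.
$$

*If B1 or B2 also holds, then*

$$
\frac1k\sum_{j\in J}\rho_T(i,j)\le C\sqrt{\frac{\log k}{k}}.\tag{6}
$$

*Proof.* The children of $i$ contribute at most $\Delta\log q$ to the sum. Let $J'$ consist of the remaining nodes of $J$.

Each $\mathcal N_j$ meets at most $\Delta(\Delta+1)$ others. Greedy coloring therefore splits $J'$ into at most $\Delta(\Delta+1)+1$ classes to which Lemma 2 applies. Lemmas 2 and 3 give

$$
\frac1{kT}\sum_{t=1}^T\sum_{j\in J'}\chi_j(t)\le C\sqrt{\frac{\log k}{k}}.
$$

Now apply Lemma 1, using concavity of $x^{2/5}$ for the first claim. ∎

**Corollary 1.** *Let $0<\delta\le1/2$. Under Assumption 1, the graph of links with $\rho_T(i,j)\ge\delta$ has out-degrees at most $C\delta^{-5}\log(1/\delta)$. Under B1 or B2, its out-degrees are at most $C\delta^{-2}\log(1/\delta)$. In particular, for fixed $\delta$ it has $O(N)$ links.*

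*Proof.* Apply Theorem 1 to the set of out-neighbors of $i$ in this graph and solve for $k$. ∎

The following examples show that the conclusion depends on the hypotheses.

**Example 1 (Large degree or blind sensors).** Let $i$ emit fair bits, let $v$ copy them, and let $k$ children copy $v$. If only $v$ has flagged drops, each of the $k$ spurious links from $i$ has rate $(1-p)\log2$. If $v$ is replaced by a balanced binary tree of relays whose sensors output a constant, the degree is bounded and C1 holds. Condition C2 fails, and all $k$ rates equal $\log2$.

**Example 2 (Noisy filtering).** Take a complete binary tree with root $i$ and $k=2^d$ leaves, and fix $r\ge d$. A node at depth $l\ge1$ copies its parent's previous bit when $t\equiv l\pmod r$. All other samples are fresh fair bits. The root and leaves are measured exactly. Each interior node is measured through the noisy Blackwell filter (see [7]),

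$$
w_v[t]=y_v[t]+y_v[t-1]+\zeta_v[t]\pmod 2,
$$

where $\zeta_v[t]$ is Bernoulli with parameter $\epsilon\in(0,1/2)$. Equivalently, each difference is replaced by a fair coin with probability $2\epsilon$.

Follow one root bit down the tree. For a suitable $r=O(\log k)$, with probability at least $1/2$ every interior node has a replacement during the $r$ steps that end with its copying this bit. On this event, flip the root bit, and flip each interior stream from such a replacement up to the present. This preserves the law of the past and every past measurement outside $w_i$. It flips the bit that the leaves are about to show, which $w_i$ determines.

So all $k$ links from the root to the leaves have asymptotic rate at least $c/\log k$. The polynomial decay in Theorem 1 therefore does not extend to all the corruption models of [2].

### C. Tightness

The next theorem shows that (6) is exact, including its logarithm.

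**Theorem 2.** *For every $p\in(0,1)$ there are constants $m,c,C$ with the following property. For every sufficiently large $k$ there is a network with memory $m$, $\Delta=6$, $q=4^6+1$ and at most $k(\log k)^C$ nodes, in which every node has flagged drops with reception probability $p$. It contains disjoint sets $V_1,V_2$ of $k$ childless nodes each, and a further node $j_0$, such that*

$$
\rho(i,j)\ge c\sqrt{\frac{\log k}{k}}\qquad\text{and}\qquad\rho(i,j_0)\ge c
$$

*for all $i\in V_1$ and $j\in V_2$. The dynamics are periodic in time. If $p\le1/400$, one can take $m=1$.*

*Proof.* See Appendices A and B. ∎

All these links are spurious, because the nodes of $V_1$ have no children.

**Corollary 2.** *Fix $p$, and consider all networks with flagged drops at every node and with the parameters $m,\Delta,q$ of Theorem 2.*

1. *As $\delta\to0$, the largest possible number of spurious links of rate at least $\delta$ leaving a node is $\Theta(\delta^{-2}\log(1/\delta))$.*
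2. *For large $N$, the supremum of the total spurious rate on $N$ nodes lies between $N^{3/2}/(\log N)^C$ and $CN^{3/2}\sqrt{\log N}$.*
3. *For large $N$, a node can receive $N/(\log N)^C$ spurious links of rate at least $c$.*

*Proof.* The upper bounds are Corollary 1 and (6) with $k=N-1$. For the lower bound in 1, take $k$ to be a small constant multiple of $\delta^{-2}\log(1/\delta)$ in Theorem 2. For 2 and 3, take $k=\lfloor N/(\log N)^C\rfloor$ and add isolated nodes. ∎

## V. Conclusion

The perturbed graph of a sparse network may be complete, but under packet drops or measurement noise only boundedly many strong links leave each node. For flagged drops we found the exact order of this number. The effect of corruption is asymmetric: it can make a node appear to be strongly driven by arbitrarily many others, but it cannot make a node appear to strongly drive arbitrarily many others.

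### Future Work

Tightness is proved only for flagged drops, by a network designed for the purpose. We do not know whether (6) is tight under B2, or whether the exponent $1/2$ holds under Assumption 1 alone. The random delays of [2] fall outside (2), and the question remains open for them.

## Appendix A: Hiding a Linear Computation

Let $\mathbb A=\mathbb F_2^2$. A *machine* is a network of *gates* with values in $\mathbb A$, started from zero and run for finitely many steps. Each gate has at most three parents and three children, counting a self-loop. At each step, following a fixed schedule, a gate either draws a uniform value or applies an $\mathbb F_2$-linear map to its parents' previous values. Some gates are designated as outputs. A *port* is a pair (output gate, step).

A *trajectory* is a possible outcome of a run. The trajectories form a vector space, and a run is uniform on it. The same is true of the network constructed below.

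**Lemma 4.** *Let $0<p\le1/400$ and let $k$ be large. There are $\pi\in[p^2,7/8]$ and $\Lambda=O(\log k)$ for which the following holds. Every machine with at most $k^2$ gates and $k$ steps is realized by a linear network with $m=1$, $\Delta=6$, $q=4^6+1$ and $O(\log^2k)$ nodes per gate. Each network trajectory maps linearly to a machine trajectory. Each output gate has a childless terminal node, which shows the first bit of its port at step $\tau$ at time $2\tau+\Lambda$, and shows zero at other times.*

*Under flagged drops with reception probability $p$, the drops at non-terminal nodes mark each port as exposed, independently with probability $\pi$. Moreover:*

- *(a) Both bits of an exposed port are determined by samples received before its terminal shows it.*
- *(b) With probability at least $1-1/k$, every machine trajectory that vanishes on the exposed ports is the image of a network trajectory that vanishes on all received non-terminal samples.*

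*Proof.* **An expander.** For each sufficiently large prime $r\equiv13\pmod{20}$, [16] gives a 6-regular bipartite Cayley graph on $r(r^2-1)$ vertices with second largest eigenvalue at most $2\sqrt5$. By the prime number theorem for progressions, any large size is attained up to a constant factor. Take such a graph $\Gamma$ with $h$ vertices on each side, and label each side by *lanes* $1,\dots,h$. We take $h$ and an integer $D$ of order $\log k$, with large enough constants. By the spectral gap, a set of $x\le h$ vertices has at least $(3-\sqrt5)x\ge3x/4$ boundary edges.

**The network.** Replace each gate by a copy of $\Gamma$, directed from left to right. At time $2\tau$, the left node in lane $l$ performs step $\tau$ of the gate, using the right nodes in lane $l$ of the parent gates. It splits the result into six summands, uniformly subject to their sum, and stores them, one for each outgoing edge. At time $2\tau+1$, each right node stores the sum of its six incoming summands.

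These $2h$ samples form a *cell*. By linearity, the sums of the right samples of the cells form a machine trajectory.

Attach to each output gate a chain of $D$ further copies of $\Gamma$, acting as identity gates. Follow it by a complete binary tree that adds the final $h$ values, each leaf taking one or two of them. The root is the terminal, and it stores only the first bit of the sum. All unused samples are zero. The claims on size, degree, alphabet and timing follow.

**Cores.** Call a cell *good* if at most $h/100$ of its samples are received. By Chernoff's bound, this fails with probability at most $e^{-h/600}$.

Delete the received vertices of a good cell. A union of remaining components of total size $x\le h$ satisfies $3x/4\le6h/100$, so $x\le0.08h$. Adding the components of size at most $h$ one at a time shows that their total size is at most $0.08h$. Hence one component, the *core*, misses at most $0.09h$ vertices of the cell. A cell that is not good has no core. By vertex-transitivity, a given vertex belongs to a core with probability at least $1/2$.

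**Exposure.** The $D$ cells and the tree samples through which a port passes form its *outlet*. Distinct ports have disjoint outlets. Each edge of an outlet carries an element of $\mathbb A$, stored at its tail. At every non-terminal vertex, the incident edge values sum to zero, counting the edges that enter the first cell. At the terminal they sum to the port value.

Call an edge *dark* if the sample at its tail is dropped. Call the port *exposed* if no undirected path of dark edges in its outlet joins the terminal to the left side of the first cell. Exposures are independent, and their probability $\pi$ depends only on $p,h,D$.

Suppose a port is exposed. Sum the above relations over all vertices joined to the terminal by dark edges. Internal edges cancel, so the port value is the sum of the values on the boundary edges. These edges are not dark, so their values were received. This proves (a).

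If both parents of the terminal are received, the port is exposed. So $\pi\ge p^2$.

For the upper bound, consider the probability that a non-root tree vertex has no path of dropped vertices to a leaf. It starts at $p$ and evolves with height by $x\mapsto p+(1-p)x^2$, so it is at most $2p$. The terminal is therefore joined by dark edges to a leaf with probability at least $1/2$, and to the core of the last cell with probability at least $1/4$. Cores of consecutive good cells are joined by a dark edge, since some lane meets both. All $D$ cells are good with probability at least $7/8$. Hence $1-\pi\ge1/8$.

**Unexposed ports reach a core.** Reveal the drops in the tree, and then in cells $D,D-1,\dots,1$. If the port is unexposed, then for each $d\ge2$ a dark path within the tree and cells $d,\dots,D$ reaches a left vertex of cell $d$. Choose the least lane reached. The right vertex in that lane of cell $d-1$ lies in a core with conditional probability at least $1/2$, and in that case the terminal is joined to that core.

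So a port is unexposed but joined to no core with probability at most $2^{1-D}$. By a union bound, with probability at least $1-1/k$ all cells are good and every unexposed port has a dark path from its terminal to the core of its first cell.

**Lifting.** Work on this event, and let $(x_{\mathsf c})$ be a machine trajectory, indexed by cells, that vanishes on exposed ports.

A cell $\mathsf c$ of the machine feeds at most four cells, including the first cell of an outlet. Since $5\cdot0.09<1$, some lane $l(\mathsf c)$ has its right vertex in the core of $\mathsf c$ and its left vertex in the core of every cell fed by $\mathsf c$. Give this right vertex the value $x_{\mathsf c}$, and give the other right vertices zero.

If $\mathsf c$ performs a linear step, the nonzero results at its left vertices now lie in its core and sum to $x_{\mathsf c}$. If it performs a random step, let one left vertex of the core draw $x_{\mathsf c}$ and the others draw zero. Route each such result to the chosen right vertex by adding it to every edge of a path in the core. In characteristic two this satisfies all the relations, and only dropped samples become nonzero.

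In the outlet of an unexposed port, route the port value in the same way along a dark path to the terminal. In the outlet of an exposed port, set all values to zero. This proves (b). ∎

## Appendix B: Proof for Theorem 2

First let $p\le1/400$, and take $\pi$ from Lemma 4. Constants depend only on $p$.

The streams of $V_1$ will jointly determine a secret. The secret is shared repeatedly among $V_2$, with a threshold that the number of exposed shares rarely reaches. When it does, every stream of $V_1$ is needed to predict the other shares. A one-time key, which the terminals never show, keeps the remaining rounds from revealing the secret.

### The machine

Put $\eta=(1-\pi)p\ge p/8$ and $\beta=\eta/24$. For a large constant $C_1$, let

$$
n=\lceil C_1\log k\rceil,\qquad a=\lfloor(\pi+\eta/2)n\rfloor,\qquad
\theta=\Big\lfloor\pi k+\sqrt{\tfrac12\pi(1-\pi)k\log k}\Big\rfloor.
$$

Let $\ell$ be the least multiple of $a$ that is at least $\sqrt{k/\log k}$. We use binary matrices $Q$ of size $n\times a$, $M$ of size $k\times\theta$, and $M'$ of size $k\times\ell$, where $M$ and $M'$ are Toeplitz. The matrices and an integer $R\le\ell$ are chosen below.

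The terminals are the nodes of $V_1\cup V_2\cup\{j_0\}$. Ports not mentioned carry zero, and a port that carries one bit has second bit zero.

*Phase 1.* For each $i\in V_1$, draw $s_i\in\mathbb F_2^\ell$ uniformly. Encode each of its $\ell/a$ blocks by $Q$, and output the code bits at $i$, one per step. Store $s=\sum_i s_i$.

*Phase 2.* In each of $R$ consecutive rounds $r$, draw $z_r,z_r'\in\mathbb F_2^\theta$ uniformly. Let the key $\kappa_r$ be the first $\ell$ bits of $z_r'$. Compute

$$
X_r=Mz_r+M'(s+\kappa_r),\qquad X_r'=Mz_r'.
$$

Output the pairs $(X_{r,j},X'_{r,j})$ simultaneously at all $j\in V_2$.

*Phase 2′.* Output the first $\lfloor\beta\ell\rfloor$ bits of $M's$ at $j_0$, one per step.

The network alternates forever between independent runs of Phases 1, 2 and of Phases 1, 2′. It is cleared between runs.

Phase 1 uses, for each $i$, one encoder of polylogarithmic size that is reused for every block. It also uses a common adder tree and a register of length $\ell$. Multiplication by a Toeplitz matrix is multiplication by a fixed polynomial. By [17], it has a linear circuit over $\mathbb F_2$ of size $k\operatorname{polylog}k$ and polylogarithmic depth. Bounding fan-out and inserting delays preserves these orders and lets the circuit accept a new input at each step.

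Since $n/a=O(1)$, a run takes $O(\ell)$ time steps. The network has $k\operatorname{polylog}k$ nodes.

### Quiet and critical rounds

Let $J_r\subseteq V_2$ index the exposed ports of round $r$. The sets $J_r$ are independent, and $|J_r|$ is binomial with parameters $k,\pi$. Call round $r$

- *quiet* if $|J_r|\le\theta-2\ell$;
- *critical* if $\theta+\beta\ell\le|J_r|\le\theta+2\beta\ell$.

For $|x-\theta|\le2\ell$ we have

$$
\frac{(x-\pi k)^2}{2\pi(1-\pi)k}=\frac14\log k+O(1).
$$

Since $x-\pi k=o(k^{2/3})$, Stirling's formula gives $P(|J_r|=x)=\Theta(k^{-3/4})$ in this range. For $x\ge\theta-2\ell$, the ratio of consecutive binomial probabilities is at most $\pi k/x\le1-c/\ell$. Hence $\alpha=P(\text{not quiet})$ and $P(\text{critical})$ are both $\Theta(\ell k^{-3/4})$.

Take $R=\lfloor1/(2\alpha)\rfloor=\Theta(k^{1/4}\sqrt{\log k})$, which is at most $\ell$ for large $k$. Let $\mathcal E_j$ be the event that one round $r$ is critical with $j\notin J_r$, and all other rounds are quiet. A critical round has $|J_r|\le0.9k$, so

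$$
P(\mathcal E_j)\ge R\cdot0.1\,P(\text{critical})\,(1-\alpha)^{R-1}\ge c.\tag{7}
$$

### Choice of the matrices

Choose $Q$ uniformly, and choose $M,M'$ uniformly among Toeplitz matrices, all independently.

A code bit in Phase 1 is exposed with probability $\pi$. It is *known*, meaning exposed or received at its terminal, with probability $\pi+\eta$. By Hoeffding's inequality, except with probability $2e^{-\eta^2n/8}$, a block has at most $(\pi+\eta/4)n$ exposed bits and at least $(\pi+3\eta/4)n$ known bits. The known rows of $Q$ then have rank $a$, except with probability $2^{-\eta n/4}$.

Let $\mathcal S_i\subseteq\mathbb F_2^\ell$ be the space of messages whose encodings vanish on the exposed ports of $i$. There are at most $k^2$ blocks. So for large $C_1$, the following holds with probability $1-o(1)$.

- **R0)** The known bits determine every $s_i$, and every $\mathcal S_i$ has dimension at least $(\ell/a)(\eta n/4-1)\ge3\beta\ell$.

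Multiplying a uniform Toeplitz matrix by a fixed nonzero vector, on either side, gives a uniform vector, because the resulting linear forms in its diagonals are triangular. Given R0, a union bound over nonzero vectors therefore gives the following, with the stated failure probability for each choice of indices.

- **R1)** In a quiet round, the submatrix of $M$ with rows $J_r$ and the last $\theta-\ell$ columns has independent rows. This fails with probability at most $2^{-\ell}$.
- **R2)** In a critical round, the rows $J_r$ of $M$ have rank $\theta$. This fails with probability at most $2^{-\beta\ell}$.
- **R3)** In a critical round, for $i\in V_1$ and $j\in V_2\setminus J_r$, the map $(z,u)\mapsto(Mz+M'u)_{J_r\cup\{j\}}$ is surjective on $\mathbb F_2^\theta\times\mathcal S_i$. This fails with probability at most $2^{1-\beta\ell}$.
- **R4)** The first $\lfloor\beta\ell\rfloor$ rows of $M'$ define a surjective map on $\mathcal S_i$. This fails with probability at most $2^{-2\beta\ell}$.

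There are only polynomially many conditions. We can thus fix $Q,M,M'$ so that, in each kind of run, the applicable conditions and Lemma 4(b) hold with probability $1-o(1)$ over the drops. Call this event $\mathcal G$.

### The link rates

Given the drop pattern, a terminal bit is either determined by a specified set of received samples or is uniform given them. The second case occurs exactly when some trajectory vanishes on those samples and has that bit equal to one.

Call $y_j[t]$ *pivotal for $i$* if it is determined by $\mathcal W^{(t-1)}$ but not by $\mathcal W_{\bar i}^{(t-1)}$. This is a property of the drop pattern. Drops are flagged and independent of the trajectory, so

$$
I\big(w_j[t];w_i^{(t-1)}\mid\mathcal W_{\bar i}^{(t-1)}\big)=p\log2\cdot P\big(y_j[t]\text{ is pivotal for }i\big).\tag{8}
$$

Fix $i\in V_1$ and $j\in V_2$, and work on $\mathcal G\cap\mathcal E_j$. Let $r$ be the critical round, and let $t$ be the time at which it is shown.

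*The full past determines $y_j[t]=X_{r,j}$.* It determines $s$ by R0, and it determines the coordinates $J_r$ of $X_r$ and $X_r'$ by Lemma 4(a). By R2 it then determines $z_r'$, and hence $\kappa_r$. A second use of R2 gives $z_r$.

*The past without $w_i$ does not.* By R3, choose $z$ and $u\in\mathcal S_i$ such that $Mz+M'u$ vanishes on $J_r$ and equals one at $j$. Define a machine trajectory as follows.

- Put $s_i=u$, and set all other messages to zero.
- In round $r$, put $z_r=z$ and $z_r'=0$.
- In every other round $r'$, put $z_{r'}=0$. By R1, choose $z'_{r'}$ with $\kappa_{r'}=u$ such that $Mz'_{r'}$ vanishes on $J_{r'}$. Then $X_{r'}=0$.

This trajectory vanishes on every exposed port. Its terminal bits outside stream $i$ vanish before time $t$. By Lemma 4(b), it lifts to a trajectory that vanishes on all received samples in $\mathcal W_{\bar i}^{(t-1)}$ and has $y_j[t]=1$.

So $y_j[t]$ is pivotal for $i$. By (7) and (8), each run of the first kind contributes at least $c$ to the directed information from $i$ to $j$. Runs are independent and the period is $O(\ell)$. Hence the limit exists and

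$$
\rho(i,j)\ge c/\ell\ge c\sqrt{\log k/k}.
$$

In a run of the second kind, on $\mathcal G$, the full past determines $s$ and hence every bit shown by $j_0$. Consider any unexposed port of $j_0$ in Phase 2′. By R4, some $u\in\mathcal S_i$ makes this output one and all other outputs of $j_0$ zero. Lift the trajectory with $s_i=u$ and all other messages zero. This shows that the bit is pivotal for $i$. Each of the $\lfloor\beta\ell\rfloor$ bits is therefore pivotal with probability at least $1/8-o(1)$, and (8) gives $\rho(i,j_0)\ge c$.

### Arbitrary reception probability

Given $p\in(0,1)$, choose $d$ with $p^d\le1/400$, and build the network above for $p^d$. Stretch each time step to $d$ steps. During these, each node shows $d-1$ fresh uniform letters, followed by the letter that makes their sum equal its original sample. This needs memory at most $2d$ and changes neither the graph nor the alphabets.

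A fully received group reveals the original sample, which happens with probability $p^d$. Any incomplete group reveals only independent uniform letters. The directed information summed over a group thus equals the corresponding term for the original network, so every rate is divided by $d$. ∎
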